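\documentclass[letterpaper,oneside,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{deff}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\np}[1]{|#1|_P}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\tm}{\theta_{\max}}

\begin{document}

\title{\textbf{Adaptive Control with Gain Scheduled Reference Models:\\ A Reset Criterion in Place of the Common Lyapunov Matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

In projection based model reference adaptive control with a gain scheduled reference model, the tracking error is known to be of order $\gamma^{-1/2}$ in the adaptation gain $\gamma$, provided that the matrix $P$ in the adaptive law is a common Lyapunov matrix of the reference model. Without changing the controller, we replace this hypothesis by a strictly weaker one, called reset stability: some norm must decay along the reference model and must not grow under certain contractions of the actuated error components. Firstly, reset stability is shown to give an explicit bound of the same order for multi-input plants whose matched uncertainty is bounded in size and rate. This covers some reference models with no common quadratic Lyapunov function, and some error models that are not positive real. Secondly, reset stability is shown to be necessary for this order to hold uniformly over all schedules, bounded commands and time-varying ideal gains. This converse assumes that the reference model is exponentially stable under arbitrary scheduling, that the command matrix has full row rank, and that $B^\T PB$ has simple eigenvalues, where $B$ is the input matrix. Thirdly, for single-input plants whose reference model is controllable from the command at one operating point, reset stability is shown to be equivalent to a uniform error estimate with an exponentially decaying transient and any residual that vanishes as $\gamma\to\infty$. Each part ends with an example solved in closed form.

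\section{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $a_+=\max\{a,0\}$.

\subsection{Projection Operator}

The following operator comes from \cite{PP,LG} and is the one used in \cite{PY}.

\begin{deff}
Fix $\tm,\epsilon_\theta>0$. Let $f(\theta)=(\|\theta\|^2-\tm^2)/(\epsilon_\theta\tm^2)$ and $\Theta_c=\{\theta\in\R^n: f(\theta)\le c\}$. For $\Gamma=\Gamma^\T>0$,
\begin{equation}\label{proj}
\Proj_\Gamma(\theta,y)=\Gamma(y-\mu\theta),\qquad \mu=\frac{f(\theta)_+\,(\theta^\T\Gamma y)_+}{\theta^\T\Gamma\theta},
\end{equation}
with $\mu=0$ at $\theta=0$.
\end{deff}

\begin{lem}\label{lem:proj}
The operator \eqref{proj} is locally Lipschitz, and $\Proj_{c\Gamma}(\theta,y)=\Proj_\Gamma(\theta,cy)=c\,\Proj_\Gamma(\theta,y)$ for $c>0$. The set $\Theta_1$ is forward invariant under $\dot\theta=\Proj_\Gamma(\theta,y(t))$. For $\theta^*\in\Theta_0$,
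\begin{equation}\label{projineq}
(\theta-\theta^*)^\T\big(\Gamma^{-1}\Proj_\Gamma(\theta,y)-y\big)\le0 .
\end{equation}
\end{lem}

\begin{proof}
The first claims can be read off \eqref{proj}. Invariance holds because $\theta^\T\Proj_\Gamma(\theta,y)\le0$ when $f(\theta)\ge1$. The left side of \eqref{projineq} equals $-\mu(\theta-\theta^*)^\T\theta$, and $\mu>0$ only if $\|\theta\|>\|\theta^*\|$.
\end{proof}

\subsection{Invariance and Controllability}

Two classical results are needed in Part II. The contingent cone of a set $\mathcal E$ at $E\in\mathcal E$ consists of all limits of $(E^i-E)/\tau_i$ with $E^i\in\mathcal E$ and $\tau_i\downarrow0$. It is a closed cone.

\begin{lem}[Nagumo, see \cite{Aubin}]\label{lem:nagumo}
Let $\mathcal E$ be relatively closed in an open set $U\subset\R^m$, and let $\xi$ belong to the contingent cone of $\mathcal E$ at every point of $\mathcal E$. Then every segment in $U$ that starts in $\mathcal E$ and has direction $\xi$ lies in $\mathcal E$.
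\end{lem}

\begin{lem}[Chow--Rashevskii, see \cite{AS}]\label{lem:chow}
Let a family of smooth vector fields on a connected manifold be closed under change of sign, and let its Lie algebra span every tangent space. Then any two points are joined by finitely many arcs of integral curves of the family.
\end{lem}

\section{Linear Parameter Dependent Reference Model}

The reference model is
\begin{equation}\label{ref}
\dot x_m(t)=A_m(\alpha(t))x_m(t)+B_rr(t),\qquad x_m(t)\in\R^n,\quad \alpha(t)\in\Omega,
\end{equation}
with a bounded measurable command $r$. A \emph{schedule} is any signal $\alpha(\cdot)$ in $\Omega$ for which $A_m(\alpha(\cdot))$ is measurable. The input matrix $B=[b_1,\dots,b_m]$ of the plant has rank $m$.

Throughout, $P=P^\T>0$ is an arbitrary matrix that will be used in the adaptive law. It need not solve a Lyapunov inequality. We put $\langle z,w\rangle=z^\T Pw$, and write $\np{\cdot}$ for the corresponding vector and operator norms.

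\begin{ass}\label{ass:ref}
There is a constant $k_A$ with $\np{A_m(\alpha)}\le k_A$ on $\Omega$, and $\dot z=A_m(\alpha(t))z$ is exponentially stable, uniformly over all schedules.
\end{ass}

\subsection{Reset Stability of the Reference Model}

Let $G=B^\T PB$. Link two inputs $i,j$ when $G_{ij}\ne0$, and call the connected components $J\subset\{1,\dots,m\}$ \emph{blocks}. The spaces $\mathcal B_J=\mathrm{span}\{b_j:j\in J\}$ and $\ker B^\T P$ form a $P$-orthogonal decomposition of $\R^n$. We write it as
\[
z=\Pi z+\sum_Jz_J,\qquad \Pi z\in\ker B^\T P,\quad z_J\in\mathcal B_J .
\]

\begin{deff}
A \emph{reset} is a linear map $R$ with $\np R\le1$ that is the identity on $\ker B^\T P$, maps each $\mathcal B_J$ into itself, and acts on each one-dimensional $\mathcal B_J$ as multiplication by a number in $[0,1]$.
\end{deff}

For $m=1$, the resets are the convex combinations of $I$ and $\Pi$.

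\begin{deff}\label{def:rs}
The triple $(A_m,B,P)$ is \emph{reset stable} if there are a norm $N$ on $\R^n$ and $\lambda>0$ such that
\begin{equation}\label{rs}
N\big(\exp(tA_m(\alpha))z\big)\le\ee^{-\lambda t}N(z),\qquad N(Rz)\le N(z)
\end{equation}
for all $z$, $t\ge0$, $\alpha\in\Omega$ and all resets $R$. We scale $N$ so that $\np z\le N(z)\le M\np z$ for some $M\ge1$.
\end{deff}

\begin{rmk}\label{rmk:lmi}
The hypothesis of \cite{PY} is the linear matrix inequality
\begin{equation}\label{lmi}
PA_m(\alpha)+A_m^\T(\alpha)P\le-Q<0,\qquad\forall\alpha\in\Omega .
\end{equation}
It is the special case $N=\np{\cdot}$ of Definition \ref{def:rs}. Either condition implies the stability required in Assumption \ref{ass:ref}.
\end{rmk}

A \emph{reset trajectory} with piecewise continuous forcing $w$ is a right-continuous function $\zeta$ on $[0,T]$ such that, for some partition $0=t_0<\dots<t_q=T$, points $\alpha_i\in\Omega$ and resets $R_i$,
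\[
\dot\zeta=A_m(\alpha_i)\zeta+w\ \text{ on }(t_{i-1},t_i),\qquad\zeta(t_i)=R_i\zeta(t_i^-).
\]
The next lemma combines the usual converse Lyapunov construction for switched and impulsive systems \cite{MP,HCDMS} with a standard argument of Perron type \cite{Perron}.

\begin{lem}\label{lem:equiv}
Let Assumption \ref{ass:ref} hold.

\emph{(a)} Reset stability holds if and only if there are $M,\lambda>0$ such that
\begin{equation}\label{prod}
\np{R_q\exp(\tau_qA_m(\alpha_q))\cdots R_1\exp(\tau_1A_m(\alpha_1))}\le M\ee^{-\lambda(\tau_1+\dots+\tau_q)}
\end{equation}
for all $q$, $\tau_i\ge0$, $\alpha_i\in\Omega$ and resets $R_i$.

\emph{(b)} If reset stability fails, then for all $L,\epsilon>0$ there is a reset trajectory with $\zeta(0)=0$, $\np w\le\epsilon$ and $\sup_t\np{\zeta(t)}=\np{\zeta(T)}=L$.
\end{lem}

\begin{proof}
(a) Clearly \eqref{rs} gives \eqref{prod}. Conversely, take $N(z)=\sup\ee^{\lambda\sum\tau_i}\np{\Phi z}$, the supremum being over all products $\Phi$ in \eqref{prod}.

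(b) Suppose that $\np\zeta\le C$ whenever $\zeta(0)=0$ and $\np w\le1$. Let $\phi$ be an unforced reset trajectory with $\np{\phi(0)}=1$ and $\phi(T)\ne0$, so that $0<\np{\phi(t)}\le\ee^{k_At}$. The forcing $w=\phi/\np\phi$ produces $\zeta=\psi\phi$, where $\psi(t)=\int_0^t\np\phi^{-1}$. Hence $\psi\le C\dot\psi$. For $T\ge1$ we have $\psi(1)\ge\ee^{-k_A}$, and so
\[
\np{\phi(T)}\le C/\psi(T)\le C\ee^{k_A}\ee^{-(T-1)/C}.
\]
This proves \eqref{prod}, the case of vanishing $\tau_i$ following by continuity. Thus, if reset stability fails, some trajectory with $\zeta(0)=0$ and $\np w\le1$ exceeds the level $L/\epsilon$. Resets do not increase $\np\zeta$, so we can stop it when it first reaches this level and multiply it by $\epsilon$.
\end{proof}

\section{Adaptive Control under Reset Stability - Part I: The Error Bound}

\subsection{Introduction}

Pakmehr and Yucelen \cite[Theorem 2]{PY} proved that a projection based adaptive law tracks the model \eqref{ref} with an error of order $\|\Gamma^{-1}\|^{1/2}$, whatever the schedule and the command, if \eqref{lmi} holds. Their argument is the quadratic Lyapunov estimate of \cite{CH}. Rodrigues and Oliveira \cite{RO} recently obtained the same order for output feedback with a strictly positive real (SPR) error model, and gave examples in which it is attained. We therefore keep the order and weaken the hypothesis.

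Condition \eqref{lmi} is restrictive, since a family can be stable under arbitrary scheduling and have no common quadratic Lyapunov function \cite{DM}. Adaptive designs for switched reference models assume a common Lyapunov matrix or impose a dwell time \cite{ST,dB,YDB,KB,SZH}. The $\mathcal L_1$ design of \cite{ZSHC} allows a parameter dependent Lyapunov matrix, but it bounds the rate of the schedule and uses another controller. For time-invariant models, the SPR condition can be relaxed locally under slow adaptation \cite{KRP}. Projection is also known to give boundedness for classes of unmodeled dynamics \cite{NKY,HMAL}. These last results do not provide an error bound that is independent of the command and vanishes under fast adaptation.

This section proves such a bound for the controller of \cite{PY} under reset stability alone. The idea is that the projection lets the adaptive law store only a bounded amount of energy, so that on large errors it acts almost as a reset. Subsection \ref{sub:I} contains the theorem, and Subsection \ref{sub:exI} applies it to a model for which \eqref{lmi} has no solution.

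\subsection{Model Reference Adaptive Control}\label{sub:I}

\subsubsection{Problem Formulation}

The plant is
\begin{equation}\label{plant}
\dot x(t)=A(t)x(t)+Bv(t)+B_rr(t).
\end{equation}

\begin{ass}\label{ass:match}
There is a Lipschitz ideal gain $K^*(t)\in\R^{n\times m}$ with $A(t)+BK^{*\T}(t)=A_m(\alpha(t))$. Its columns satisfy $K_j^*(t)\in\Theta_0$ and $\|\dot K_j^*(t)\|\le d$ almost everywhere.
\end{ass}

This includes the augmented plant of \cite{PY}, where $K^*(t)=K^*(\alpha(t))$. A state dependent scheduling variable is treated, as it is there, as a schedule along the solution under study.

\subsubsection{Adaptive Control}

Let $e=x-x_m$, $s=B^\T Pe$ and $\tilde K=\hat K-K^*$. The controller is
\begin{equation}\label{law}
v=\hat K^\T x,\qquad\dot{\hat K}_j=\Proj_\Gamma(\hat K_j,-xs_j),\qquad\hat K_j(0)\in\Theta_1,\quad j=1,\dots,m,
\end{equation}
and the error obeys
\begin{equation}\label{err}
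\dot e=A_m(\alpha(t))e+B\tilde K^\T x .
\end{equation}
By Lemma \ref{lem:proj}, $\|\tilde K_j\|\le\bar\theta:=(1+\sqrt{1+\epsilon_\theta})\tm$. To each block we attach the energies
\[
S_J=\sum_{j\in J}\tilde K_j^\T\Gamma^{-1}\tilde K_j,\qquad W_J=\np{e_J}^2+S_J .
\]
The product $\langle e_J,b_j\rangle$ equals $s_j$ for $j\in J$ and vanishes otherwise. Hence \eqref{projineq} gives
\begin{equation}\label{block}
\dot W_J\le2\langle e_J,A_me\rangle+D_J,\qquad D_J=2|J|\,\bar\theta d\,\|\Gamma^{-1}\| .
\end{equation}

\begin{thm}\label{thm:suff}
Let Assumptions \ref{ass:ref} and \ref{ass:match} hold, and let $(A_m,B,P)$ be reset stable with constants $M,\lambda$. Then for every $\Gamma$, $B_r$, schedule and bounded command, the signals $x,\hat K,v$ are bounded, and
\begin{equation}\label{bound}
\np{e(t)}\le M\ee^{-\lambda t/2}\np{e(0)}+\frac{5mMk_A}{\lambda}\sqrt{2\bar\theta\Big(\frac{Mk_A\bar\theta}{\lambda}+\frac d{k_A}\Big)\|\Gamma^{-1}\|},\qquad\forall t\ge0 .
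\end{equation}
\end{thm}

\begin{proof}
Put $\bar S=m\bar\theta^2\|\Gamma^{-1}\|$, $D=\sum_JD_J$ and $\rho^2=2Mk_A\bar S/\lambda+D/k_A$. No solution decays faster than $\ee^{-k_At}$, so $\lambda\le k_A$, and therefore $S_J\le\bar S\le\rho^2/2$. Define a corrected error $z$ by
\[
\Pi z=\Pi e,\qquad z_J=\big(\sqrt{W_J}-\rho\big)_+\frac{e_J}{\np{e_J}},
\]
where $z_J=0$ if $W_J\le\rho^2$. If $W_J\ge\rho^2$ then $\np{e_J}^2\ge\rho^2/2$, so $z$ is locally absolutely continuous. Since $0\le\sqrt{W_J}-\np{e_J}\le\rho$,
\begin{equation}\label{ze}
\np z\le\np e,\qquad\np{e-z}\le\sqrt m\,\rho .
\end{equation}

Fix a time at which $z$ and $N(z)$ are differentiable and \eqref{err}, \eqref{block} hold. Choose a linear functional $\ell\le N$ with $\ell(z)=N(z)$ at that time. Both properties are preserved if $\ell$ is composed with the reset that annihilates the blocks with $z_J=0$ and fixes the others. We may thus assume that $\ell$ vanishes on $\mathcal B_J$ whenever $z_J=0$. The function $N(z(\cdot))-\ell(z(\cdot))$ has a minimum at the chosen time, so $\frac d{dt}N(z)=\ell(\dot z)$. Moreover, \eqref{rs} gives
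\begin{equation}\label{sub}
\ell(A_mz)\le-\lambda N(z),\qquad\ell(Rz)\le\ell(z)\ \text{ for all resets }R .
\end{equation}

Consider a block with $z_J\ne0$. By \eqref{sub}, $\ell(z_J)\ge0$, and if $|J|\ge2$ then $z_J$ maximizes $\ell$ over the ball of radius $\np{z_J}$ in $\mathcal B_J$. In both cases
\[
\ell=c_J\big\langle e_J/\np{e_J},\,\cdot\,\big\rangle\ \text{ on }\mathcal B_J,\qquad c_J\ge0 .
\]
Also $\sum_Jc_J^2\le M^2$, because $\ell\le M\np{\cdot}$. We have $0\le1-\np{e_J}/\sqrt{W_J}\le S_J/W_J\le\bar S/\rho^2$, so \eqref{block} yields
\[
\ell(\dot z_J)=c_J\frac d{dt}\np{z_J}=\frac{c_J\dot W_J}{2\sqrt{W_J}}\le\ell\big((A_me)_J\big)+c_J\Big(\frac{\bar S}{\rho^2}\np{(A_me)_J}+\frac{D_J}{2\rho}\Big).
\]
For the other blocks $\ell(\dot z_J)=0=\ell((A_me)_J)$, and $\Pi\dot z=\Pi A_me$. Summing, and using \eqref{ze}, \eqref{sub} and the choice of $\rho$,
\begin{align*}
\frac d{dt}N(z)&\le\ell(A_me)+Mk_A\frac{\bar S}{\rho^2}\np e+\frac{MD}{2\rho}\\
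&\le-\lambda N(z)+Mk_A\sqrt m\,\rho+\frac\lambda2\big(N(z)+\sqrt m\,\rho\big)+\frac{Mk_A\rho}2\\
&\le-\frac\lambda2N(z)+2Mk_A\sqrt m\,\rho .
\end{align*}
Integration and \eqref{ze} give $\np{e(t)}\le M\ee^{-\lambda t/2}\np{e(0)}+(4Mk_A/\lambda+1)\sqrt m\,\rho$, which implies \eqref{bound}. Finally, $x_m$ is bounded by Assumption \ref{ass:ref}, so $x$ and $v$ are bounded too.
\end{proof}

\subsection{A Reference Model with No Common Lyapunov Matrix}\label{sub:exI}

Let
\begin{equation}\label{ex}
A_m(\alpha)=\begin{bmatrix}\alpha&0\\0&10-\alpha\end{bmatrix}\begin{bmatrix}-5&4\\-4&-5\end{bmatrix},\qquad\Omega=[1,9].
\end{equation}
We apply the product test of \cite{SN}. The matrix $A_m(1)A_m(9)$ has trace $-862$ and determinant $369^2$, so it has a real eigenvalue $-\sigma<0$. Thus $A_m(1)+\sigma A_m(9)^{-1}$ is singular. A solution of \eqref{lmi} would be a Lyapunov matrix for this sum, so there is none.

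On the other hand, each row of $A_m(\alpha)$ is diagonally dominant by a margin of at least $1$, so the maximum norm decays with $\lambda=1$. Let $P$ be diagonal, and let $B=I$ or $B=[0,1]^\T$. Every reset is then diagonal with entries in $[0,1]$ and does not increase the maximum norm. Theorem \ref{thm:suff} applies.

\subsection{Conclusions}

With $e(0)=0$, the estimate \eqref{bound} has the order found in \cite{PY} and is likewise independent of $B_r$, the command and the schedule. It holds for a strictly larger class of reference models. When \eqref{lmi} does hold, we do not claim a smaller constant.

\section{Adaptive Control under Reset Stability - Part II: Necessity}

\subsection{Introduction}

Converse passivity theorems \cite{KS} show that stability against all passive systems forces passivity. Theorem \ref{thm:suff} shows that the particular law \eqref{law} demands less. This section proves that, when $G$ has simple eigenvalues, it demands exactly reset stability, if the bound is to hold for every command matrix, schedule and admissible ideal gain.

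The difficulty is that all columns of $\hat K$ see the same regressor $x$. Without projection, fast motions conserve one energy for each eigenvector of $G$, so they cannot realize a general reset. We show that the projection itself transfers energy between the eigenvectors of a block. The Lie bracket computation used along the way is borrowed from ensemble control \cite{LK}. Subsection \ref{sub:II} studies the fast motions and then proves the converse, and Subsection \ref{sub:exII} returns to the model \eqref{ex}.

\subsection{Converse Stability Analysis}\label{sub:II}

\subsubsection{Fast Motions}

Freeze $K^*$ and regard $x$ as an input. A large input acting for a short time leaves $\Pi e$ almost unchanged, and moves $(s,\hat K)$ along the \emph{fast system}
\begin{equation}\label{fast}
s'=G\tilde K^\T x,\qquad\hat K_j'=\Proj_\Gamma(\hat K_j,-xs_j)=-\Gamma(xs_j+\mu_j\hat K_j).
\end{equation}
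Let $o_k=(o_{k1},\dots,o_{km})^\T$ be orthonormal eigenvectors of $G$ with eigenvalues $g_k$, numbered so that $o_k$ is supported in the block containing $k$. Define
\[
y_k=o_k^\T s/\sqrt{g_k},\qquad h_k=\Gamma^{-1/2}\tilde Ko_k,\qquad E_k=y_k^2+\|h_k\|^2 .
\]
The pairs $(y_k,h_k)$ are coordinates for $(s,\hat K)$, and $W_J=\sum_{k\in J}E_k$. With $p=\Gamma^{1/2}x$, system \eqref{fast} reads
\begin{equation}\label{modal}
y_k'=\sqrt{g_k}\,p^\T h_k,\qquad h_k'=-\sqrt{g_k}\,y_kp-\Gamma^{1/2}\sum_i\mu_io_{ki}\hat K_i .
\end{equation}
Consequently $E=(E_1,\dots,E_m)$ satisfies
\begin{equation}\label{Edot}
E'=-2\sum_{i,l}\mu_i\,(\hat K_i^\T\tilde K_l)\,\pi^{il},\qquad\pi^{il}=(o_{ki}o_{kl})_{k=1}^m .
\end{equation}
Let $\mathcal O$ be the set of gains whose columns all have norm less than $\tm$. Call $(s,\hat K)$ \emph{regular} if $\hat K\in\mathcal O$ and $\tilde Ko_k\ne0$ for all $k$.

\begin{lem}\label{lem:fast}
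Let $n\ge2$, let $G$ have simple eigenvalues, and let the columns of $K^*$ have norm $\tm$ and be pairwise linearly independent. Let $\mathcal F$ be a closed set that is forward invariant under \eqref{fast} for every constant $x$. Let $(s^-,\hat K^-)\in\mathcal F$ and $(s^+,\hat K^+)$ be regular, with $W_J^+\le W_J^-$ for all blocks. For each block $J=\{j\}$ of size one, suppose also that
\begin{equation}\label{single}
s_j^-s_j^+>0\qquad\text{or}\qquad\big\|K_j^*+(W_J^+/S_J^+)^{1/2}\tilde K_j^+\big\|<\tm .
\end{equation}
Then $(s^+,\hat K^+)\in\mathcal F$.
\end{lem}

\begin{proof}
\textbf{Step 1: motions without projection.} With the terms $\mu_i$ deleted, \eqref{modal} is the linear system with matrix
\[
\mathrm{diag}(\sqrt{g_1}\Lambda_p,\dots,\sqrt{g_m}\Lambda_p),\qquad\Lambda_p=\begin{bmatrix}0&p^\T\\-p&0\end{bmatrix}.
\]
We call these the free vector fields. For orthonormal $p,\bar p$ one has $[\Lambda_{\bar p},[\Lambda_{\bar p},\Lambda_p]]=-\Lambda_p$. Hence their Lie algebra contains $\mathrm{diag}(g_k^{i+1/2}\Lambda_p)_k$ for all integers $i\ge0$. The $g_k$ are distinct, so by the Vandermonde determinant it contains $\Lambda_p$ acting on any one pair $(y_k,h_k)$ alone. The matrices $\Lambda_p$ generate all skew-symmetric matrices. Thus, for $E\in(0,\infty)^m$, the Lie algebra spans every tangent space of the product of spheres
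\[
\Sigma(E)=\{y_k^2+\|h_k\|^2=E_k,\ k=1,\dots,m\}.
\]
The projection is inactive on $\mathcal O$. By Lemma \ref{lem:chow}, each connected component of $\Sigma(E)\cap\{\hat K\in\mathcal O\}$ is either contained in $\mathcal F$ or disjoint from it.

For $\varsigma\in\{\pm1\}^m$, define the \emph{sheet} $\mathcal C_\varsigma(E)$ as the part of $\Sigma(E)$ where $\hat K\in\mathcal O$ and $\varsigma_ky_k>0$ for all $k$. It is a graph over the convex set $\{\hat K\in\mathcal O:\|h_k\|^2<E_k\ \forall k\}$, which contains all points of $\mathcal O$ near $K^*$. So each sheet is nonempty and connected. Let $\mathcal E_\varsigma$ be the set of $E\in(0,\infty)^m$ whose sheet meets $\mathcal F$, and hence lies in $\mathcal F$. This set is relatively closed, since the point of the sheet above a fixed $\hat K$ depends continuously on $E$.

\textbf{Step 2: energy transfer.} We claim that
\begin{equation}\label{transfer}
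E\in\mathcal E_\varsigma,\quad\bar E\in(0,\infty)^m,\quad\sum_{k\in J}\bar E_k\le\sum_{k\in J}E_k\ \ \forall J\qquad\Longrightarrow\qquad\bar E\in\mathcal E_\varsigma .
\end{equation}
Fix $E\in\mathcal E_\varsigma$ and an index $i$. Take $\hat K^0$ near $K^*$ with $\|\hat K_i^0\|=\tm$ and $\|\hat K_l^0\|<\tm$ for $l\ne i$. The point $(s^0,\hat K^0)$ of $\Sigma(E)$ with signs $\varsigma$ lies in $\mathcal F$, since $\mathcal F$ is closed.

Suppose first that $s_i^0\ne0$. Apply $x=-\mathrm{sgn}(s_i^0)\hat K_i^0$ for a short time $\tau$, and then the opposite input for time $2\tau$. During this motion $\mu_l=0$ for $l\ne i$, and $\mu_i=O(\tau)$. The derivative of $\|\hat K_i\|^2$ on the two legs is $\pm2|s_i^0|\hat K_i^{0\T}\Gamma\hat K_i^0+O(\tau)$. Thus $\mu_i>0$ in the interior of the first leg, and the motion ends in a sheet with signs $\varsigma$. By \eqref{Edot}, its final energy vector is
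\[
E+2\bar\mu\,(\xi+O(\tau))\in\mathcal E_\varsigma,\qquad\xi=-\sum_l(\hat K_i^{0\T}\tilde K_l^0)\,\pi^{il},
\]
where $\bar\mu=\int\mu_i$ is positive and tends to zero with $\tau$. So $\xi$ is in the contingent cone of $\mathcal E_\varsigma$ at $E$.

Points with $s_i\ne0$ are dense in the hypersurface $\|\hat K_i\|=\tm$ of $\Sigma(E)$ near $\hat K=K^*$. Otherwise the free vector fields, and hence their brackets, would be tangent to an open piece of this hypersurface, contrary to Step 1. Since the cone is closed, it contains $\xi$ for every $\hat K^0$ near $K^*$ with $\|\hat K_i^0\|=\tm$ and all $\|\hat K_l^0\|\le\tm$.

Now obtain $\hat K^0$ from $K^*$ by moving a single column along the sphere of radius $\tm$. Moving column $l\ne i$ gives $\xi=-(K_i^{*\T}\tilde K_l^0)\pi^{il}$. The coefficient takes both signs, because $K_i^*$ and $K_l^*$ are independent. Moving column $i$ gives a positive multiple of $-\pi^{ii}$. Hence the cone contains $\pm\pi^{il}$ for $i\ne l$, and $-\pi^{ii}$, at every point of $\mathcal E_\varsigma$.

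A vector $c$ is orthogonal to all $\pi^{il}$ with $i\ne l$ exactly when $\sum_kc_ko_ko_k^\T$ is diagonal. This matrix commutes with $G$, so it is diagonal exactly when $c$ is constant on each block. Therefore these $\pi^{il}$ span the vectors whose block sums all vanish. Also, $\pi^{ii}$ is supported in the block of $i$ and has sum $1$. It follows that $\bar E-E$ in \eqref{transfer} is a nonnegative combination of the directions found above. A sufficiently fine polygonal path from $E$ to $\bar E$ in these directions stays in $(0,\infty)^m$, and Lemma \ref{lem:nagumo} proves \eqref{transfer}.

\textbf{Step 3: change of sign.} Let $k$ lie in a block $J$ with $|J|\ge2$, and let $\varsigma'$ differ from $\varsigma$ only at $k$. We show that $E\in\mathcal E_\varsigma$ implies $E\in\mathcal E_{\varsigma'}$. Since $J$ is connected, $o_k$ has two nonzero entries $o_{ki},o_{kl}$. The open half-spaces $\{o_{kj}w:K_j^{*\T}w<0\}$, $j=i,l$, have independent normals, so their sum is $\R^n$. Hence there is $\tilde K$ with $\tilde Ko_k=0$ and $K_j^{*\T}\tilde K_j<0$ for all $j$. After scaling it down, $K^*+\tilde K\in\mathcal O$, $h_k=0$, and $\|h_j\|^2<E_j$ for all $j$.

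Use \eqref{transfer} to move all of $E_k$, except a small amount $\delta>0$, to another index in $J$. In the new product of spheres, keep $h_j$ and the sign of $y_j$ fixed for $j\ne k$, and let $(y_k,h_k)$ range over its whole sphere of radius $\sqrt\delta$. For small $\delta$, this connected set has $\hat K\in\mathcal O$ throughout, and it meets the sheets of both $\varsigma$ and $\varsigma'$. By Step 1 the second sheet lies in $\mathcal F$. Moving the energy back by \eqref{transfer} gives $E\in\mathcal E_{\varsigma'}$.

\textbf{Step 4: conclusion.} A regular point lies in the same component as each sheet of its $\Sigma(E)$ with $\varsigma_ky_k\ge0$ for all $k$. Choose such a $\varsigma$ for the initial point. Steps 2 and 3 show that $\mathcal F$ contains every sheet of $\Sigma(E^+)$ whose signs agree with $\varsigma$ on the blocks of size one. For such a block $\{j\}$, the first alternative in \eqref{single} says that the target already has this sign. Under the second alternative, we can stretch $\tilde K_j^+$ until $y_j=0$, keeping $E^+$ fixed and staying in $\mathcal O$ by convexity. Either sign is then allowed. So the target lies in the same component as a sheet contained in $\mathcal F$.
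\end{proof}

\subsubsection{Worst-Case Tracking Error}

Fix $\Gamma_0=\Gamma_0^\T>0$ and $r_{\max}>0$. Let $e_{\rm wc}(\gamma)$ be the supremum of $\np{e(t)}$ for the gain $\Gamma=\gamma\Gamma_0$ and $x(0)=x_m(0)=0$. The supremum is taken over all times, schedules, commands with $\|r\|\le r_{\max}$, initial gains allowed in \eqref{law}, and plants satisfying Assumption \ref{ass:match}.

\begin{thm}\label{thm:nec}
Let Assumption \ref{ass:ref} hold, let $d>0$, let $B_r$ have rank $n$, and let $G$ have simple eigenvalues. If $(A_m,B,P)$ is reset stable, then $\sqrt\gamma\,e_{\rm wc}(\gamma)$ is bounded. Otherwise
\[
\sqrt\gamma\,e_{\rm wc}(\gamma)\to\infty\qquad\text{as }\gamma\to\infty .
\]
\end{thm}

\begin{proof}
The first claim follows from Theorem \ref{thm:suff}. Suppose that reset stability fails. Then $n\ge2$, because for $n=1$ Assumption \ref{ass:ref} implies \eqref{lmi}. By Lemma \ref{lem:proj}, dividing $(x,x_m,r)$ by $\sqrt\gamma$ turns a solution with gain $\Gamma_0$ into a solution with gain $\gamma\Gamma_0$. It is therefore enough to take $\Gamma=\Gamma_0$ and, for each $L>0$, to produce an error larger than $L/2$ with some bounded command.

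\textbf{Step 1: an ideal gain that supplies energy.} Choose pairwise independent vectors $K_j^*(0)$ of norm $\tm$ in a fixed plane, with $K^*(0)o_k\ne0$ for all $k$. Almost every choice of their angles will do. Let them rotate together in this plane with angular speed $\omega=d/\tm$. Put $\kappa=-\eta\dot K^*$ and $\Delta=\kappa-K^*$, so that $\dot\kappa=\eta\omega^2K^*$. For a small fixed $\eta>0$, these periodic functions satisfy, for all $t,j,k$,
\begin{equation}\label{pump}
\kappa\in\mathcal O,\qquad\Delta o_k\ne0,\qquad-2\Delta_j^\T\Gamma^{-1}\dot\kappa_j\ge c_0>0 .
\end{equation}

\textbf{Step 2: a sequence of target states.} Take $\zeta$, $w$ and the corresponding schedule from Lemma \ref{lem:equiv}(b), and keep the schedule constant after $T$. Insert identity resets so that $t_{i+1}-t_i\le\epsilon$. Below, the constants in $O(\epsilon)$ may depend on $L$, but not on $T$ or the partition, and $\epsilon$ is small.

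Let $\dot\chi=A_m\chi+w$ with $\chi(0)=0$ and no resets. By Assumption \ref{ass:ref}, $\chi=O(\epsilon)$. The function $\bar e=\zeta-\chi$ solves $\dot{\bar e}=A_m\bar e$ between resets, and $\Pi\bar e$ is continuous. Define
\[
U_J(t)=\np{\zeta_J(t)}^2+\sum_{j\in J}\Delta_j^\T(t)\Gamma^{-1}\Delta_j(t).
\]
The $i$th target is $(t_i,\bar e(t_i),\hat K^i)$, where
\[
\hat K_j^i=K_j^*(t_i)+\vartheta_J^i\Delta_j(t_i),\qquad j\in J,
\]
and $\vartheta_J^i>0$ is chosen so that $W_J=U_J(t_i)$ at the target. Then $\vartheta_J^i=1+O(\epsilon)$ and $\hat K^i=\kappa(t_i)+O(\epsilon)$.

Regard $x$ as an input to \eqref{law}--\eqref{err}. Start at the $i$th target and apply $x=0$ until $t_{i+1}$. Then $e=\bar e$, $\hat K=\hat K^i$ and $\tilde K=\Delta+O(\epsilon)$. By \eqref{pump}, all these states and all targets are regular, and
\begin{align*}
\frac d{dt}(W_J-U_J)&=2\langle\bar e_J,A_m\bar e\rangle-2\langle\zeta_J,A_m\zeta+w\rangle-2\sum_{j\in J}\Big((\tilde K_j-\Delta_j)^\T\Gamma^{-1}\dot K_j^*+\Delta_j^\T\Gamma^{-1}\dot\kappa_j\Big)\\
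&\ge c_0-O(\epsilon)>0 .
\end{align*}
Resets do not increase $U_J$. Hence the state reached at $t_{i+1}$ has larger block energies than the next target, and the same $\Pi e$.

Condition \eqref{single} holds for this pair of states. Indeed, for a block $\{j\}$ we have $s_j^-=b_j^\T P(\zeta^--\chi)$ and $s_j^+=b_j^\T P(a\zeta^--\chi)$, where $\zeta^-=\zeta(t_{i+1}^-)$ and $a\in[0,1]$. If $s_j^-s_j^+\le0$, then $a'b_j^\T P\zeta^-=b_j^\T P\chi$ for some $a'\in[a,1]$, and so $s_j^+=O(\epsilon)$. The vector in the second alternative of \eqref{single} is then $\kappa_j+O(\epsilon)$, whose norm is less than $\tm$.

\textbf{Step 3: realization by a command.} Let $\mathcal R$ be the closure of the set of states $(t,e,\hat K)$ reachable from the first target $(0,0,\hat K^0)$ by piecewise constant $x$. By continuous dependence on initial data, $\mathcal R$ is forward invariant under every constant input. Apply the input $x/\delta$ for time $\delta\tau$ and let $\delta\to0$. By Lemma \ref{lem:proj}, the end state converges to the one obtained by running \eqref{fast} for time $\tau$, with $t$ and $\Pi e$ unchanged. Thus each slice of $\mathcal R$ at fixed $(t,\Pi e)$ is closed and forward invariant under \eqref{fast}. By Step 2, Lemma \ref{lem:fast} and induction, $\mathcal R$ contains every target.

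Since $\np{\bar e(T)}=L+O(\epsilon)$, some piecewise constant $x$ gives $\np{e(t)}>L/2$ at some time $t$. This remains true if $x$ is replaced by a smooth function with compact support in $(0,t)$, with the same bound, that is close enough to it in $L^1$. Because $B_r$ has rank $n$, there is a bounded command with
\[
B_rr=\dot x-A_mx-B\tilde K^\T x .
\]
Then $x$ solves \eqref{plant}, the function $x_m=x-e$ solves \eqref{ref}, and $x(0)=x_m(0)=0$.
\end{proof}

\subsection{A Two-Input Example}\label{sub:exII}

Take the model \eqref{ex} with $B=B_r=I$ and $d>0$. If $P$ is not diagonal, then $G=P$ has simple eigenvalues and a single block. All $P$-isometries are then resets, so a norm satisfying \eqref{rs} must be a multiple of $\np{\cdot}$. This would give a solution of \eqref{lmi}, and there is none. Together with Subsection \ref{sub:exI}, Theorem \ref{thm:nec} shows that
\[
e_{\rm wc}(\gamma)=O(\gamma^{-1/2})\quad\Longleftrightarrow\quad P\text{ is diagonal}.
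\]
The dependence of the criterion on the block structure of $G$ is therefore a property of the adaptive loop itself.

\subsection{Conclusions}

The eigenvalues of $G$ are simple for $m=1$, and for almost every $P$ in general. In that case, no hypothesis on $(A_m,B,P)$ weaker than reset stability gives a bound of order $\gamma^{-1/2}$ for all command matrices. The proof uses arbitrary schedules and an ideal gain that varies independently of the schedule. It does not decide necessity for repeated eigenvalues, for restricted schedules, or for a fixed $B_r$ of lower rank.

\section{Adaptive Control under Reset Stability - Part III: Single-Input Plants}

\subsection{Introduction}

In applications the command matrix is fixed, and often $B_r=B$. One may also be content with convergence slower than $\gamma^{-1/2}$. This section shows that, for one input and a reference model that is controllable from the command, neither concession weakens the criterion, as long as initial errors must be forgotten exponentially. The proof rests on the observation of Hsu and Costa \cite{HC}, also discussed in \cite{RO}, that a projection law with high gain behaves like a relay. We use this effect to imitate the reset $\Pi$ by a short command pulse. The equivalence is proved in Subsection \ref{sub:III}, and Subsection \ref{sub:exIII} compares it with the SPR condition.

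\subsection{Stability Analysis}\label{sub:III}

Let $m=1$ and $\Gamma=\gamma\Gamma_0$. Fix $r_{\max}>0$, an initial gain in $\Theta_1$, and a constant ideal gain with $\|K^*\|<\tm$. Consider the estimate
\begin{equation}\label{iss}
\np{e(t)}\le M_1\ee^{-\lambda_1t}\np{e(0)}+\beta(\gamma),\qquad\forall t\ge0,
\end{equation}
required for all large $\gamma$, all initial states, all schedules and all commands with $\|r\|\le r_{\max}$. The constants $M_1,\lambda_1>0$ must not depend on $\gamma$.

\begin{thm}\label{thm:siso}
Let $m=1$, let Assumption \ref{ass:ref} hold, and let $(A_m(\alpha_0),B_r)$ be controllable for some $\alpha_0\in\Omega$. The following are equivalent:
\begin{enumerate}
\item[(i)] $(A_m,B,P)$ is reset stable;
\item[(ii)] an estimate \eqref{iss} holds with $\beta(\gamma)=O(\gamma^{-1/2})$;
\item[(iii)] an estimate \eqref{iss} holds with $\beta(\gamma)\to0$ as $\gamma\to\infty$.
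\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{thm:suff}, (i) implies (ii), which implies (iii). Assume (iii). By Lemma \ref{lem:equiv}(a) and convexity, it suffices to prove \eqref{prod} for a product $\Phi$ whose resets are $I$ or $\Pi$.

Fix such a product, a vector $z$ and a small $\tau\in(0,1)$. Start from $x(0)=0$ and $x_m(0)=-z$, and realize the factors of $\Phi$ in order as follows. For $\exp(\tau_iA_m(\alpha_i))$, use $\alpha=\alpha_i$ and $r=0$ for time $\tau_i$. For $\Pi$, use a \emph{pulse} of length $\tau$ with $\alpha=\alpha_0$, during which a bounded command steers $x_m$ to its image under $\Pi$, with $\int\|x_m\|\,dt\ge1/\tau$. Controllability provides such a command, since we may add a large multiple of one that steers the origin to a nonzero state and back. The whole command is independent of $\gamma$, and at the final time $T$ we have $x_m(T)=-\Phi z$.

Let $C$ denote constants independent of $\tau$ and of $\gamma\ge1$. Since $\frac d{dt}(\np e^2+\tilde K^\T\Gamma^{-1}\tilde K)\le2k_A\np e^2$, we have $\np e\le C$ on $[0,T]$.

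We claim that, for small $\tau$ and then large $\gamma$, every pulse contains an instant with $|s|\le\sqrt\tau$. Otherwise $s$ has constant sign on the pulse. With $\delta=\tm-\|K^*\|$, put
\[
\bar K=K^*-\delta\,\mathrm{sgn}(s)\frac{x}{\sqrt{1+\|x\|^2}}\in\Theta_0,\qquad V=\np e^2+(\hat K-\bar K)^\T\Gamma^{-1}(\hat K-\bar K).
\]
For fixed $\tau$, the signals $x=e+x_m$ and $\dot x$ are bounded independently of $\gamma$, and hence so is $\dot{\bar K}$. By \eqref{projineq}, for some $C_\tau$ independent of $\gamma$,
\[
\dot V\le2k_A\np e^2+2s(\bar K-K^*)^\T x+C_\tau/\gamma\le C-2\delta\sqrt\tau\,(\|x\|-1)+C_\tau/\gamma .
\]
Integration over the pulse gives $0\le C-2\delta/\sqrt\tau+C_\tau/\gamma$. This is false for small $\tau$ and large $\gamma$, which proves the claim.

By \eqref{block}, the energy of the single block grows at a rate of at most $C$. At the end of a pulse we have $x_m=\Pi x_m$, so the claim gives
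\[
\np{x-\Pi x}^2=\np{e-\Pi e}^2\le C(\tau+1/\gamma).
\]
Across a pulse, $\Pi e$ changes by at most $C\tau$ and $\Pi x_m$ returns to its initial value. So $\Pi x$ changes by at most $C\tau$. Between pulses $\|\dot x\|\le C\|x\|$. Induction over the factors now gives
\[
\limsup_{\gamma\to\infty}\np{e(T)-\Phi z}=\limsup_{\gamma\to\infty}\np{x(T)}\le C\sqrt\tau .
\]
Finally, choose $\epsilon>0$ with $\epsilon\|r\|\le r_{\max}$. Multiplying $(x,x_m,r)$ by $\epsilon$ gives a solution with gain $(\gamma/\epsilon^2)\Gamma_0$. Therefore \eqref{iss} yields
\[
\np{e(T)}\le M_1\ee^{-\lambda_1T}\np z+\beta(\gamma/\epsilon^2)/\epsilon .
\]
Letting $\gamma\to\infty$ and then $\tau\to0$, we obtain $\np{\Phi z}\le M_1\ee^{-\lambda_1\sum\tau_i}\np z$.
\end{proof}

\subsection{A Second-Order Example}\label{sub:exIII}

The criterion is weaker than \eqref{lmi} even without scheduling. Let
\[
A_m=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad B=B_r=\begin{bmatrix}0\\1\end{bmatrix},\qquad B^\T P=\begin{bmatrix}a&1\end{bmatrix}.
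\]
With Laplace variable $p$, the error model has transfer function $(p+a)/(p+1)^2$. Inequality \eqref{lmi} has a solution $P$ with this last row exactly when $0<a<2$. For $a>2$ the transfer function is not even positive real.

Here $\Pi z=z_1[1,-a]^\T$, and
\[
\Pi\exp(tA_m)\Pi=\varphi(t)\Pi,\qquad\varphi(t)=\big(1-(a-1)t\big)\ee^{-t}.
\]
By Lemma \ref{lem:equiv}(a), reset stability means that $|\varphi(t)|\le\ee^{-\lambda t}$ for some $\lambda>0$. Since $\varphi$ decays exponentially, this is equivalent to $\varphi'(0)=-a<0$ together with $|\varphi(t)|<1$ for all $t>0$. For $0<a\le1$ we have $0<\varphi(t)\le\ee^{-at}$. For $a>1$ we have $\varphi(t)\le\ee^{-t}$ and $\min\varphi=-(a-1)\ee^{-a/(a-1)}$. By Theorem \ref{thm:siso}, an estimate \eqref{iss} with vanishing residual holds if and only if
\[
0<a<a_*\approx4.591,\qquad\text{where }(a_*-1)\,\ee^{-a_*/(a_*-1)}=1 .
\]

\subsection{Conclusions}

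For single-input plants whose reference model is controllable from the command at one operating point, reset stability decides whether fast adaptation gives a uniform estimate of the form \eqref{iss}. If the residual can be made to vanish at all, it vanishes at the rate $\gamma^{-1/2}$. In the example, the exact range of admissible error weights is more than twice as wide as the range allowed by the Lyapunov inequality.

\end{document}
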